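# Multi-Temperature Exchange Annealing Reaches the Algorithmic Threshold of Zero-Field Mixed p-Spin Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what Multi-Temperature Annealing can achieve in a number of sweeps that does not grow with the number of sites. Each site carries a binary spin and one of finitely many temperature factors, which follow a schedule fixed in advance. A Gibbs sampler lets pairs of sites exchange their spins and factors. We prove that, for every finite mixed p-spin glass without external field and from any starting configuration, a suitable schedule comes within ε of the algorithmic threshold ALG after $O_\varepsilon(1)$ sweeps, with probability at least 1 − ε. For the Sherrington–Kirkpatrick model, a recent theorem of H.-B. Chen identifies this threshold with the ground state energy, so the annealing is asymptotically optimal. For spherical spins, temperatures depending only on time and on the order of the clique suffice. The results follow from an annealing theorem for deterministic energies with bounded derivatives and approximately semicircular Hessians. It also applies to bisections of random regular graphs of large degree.

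**Key Words:** Markov Random Fields, Multi-Temperature Annealing, Gibbs sampler, spin glasses, graph partitioning.

## 1 Introduction

Simulated annealing is a standard way of minimizing the energy of a Markov Random Field (MRF). Kato, Berthod and Zerubia [15] proposed giving each clique its own temperature, in order to make the relaxation less sensitive to local minima. They observed that this Multi-Temperature Annealing (MTA) needs fewer iterations. Their theorem, like that of Geman and Geman [10], requires logarithmic cooling, so exponentially many steps pass before the temperature is of order one. It leaves open what several temperatures can achieve in a realistic time.

We answer this question for mean-field spin glasses, where there is a precise benchmark. Subag [21], Montanari [18], and El Alaoui, Montanari and Sellke [7] designed Hessian and message passing algorithms for these energies. Their work leads to a value ALG which, for even mixtures, no Lipschitz algorithm exceeds (Huang and Sellke [12]).

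Much less is known about relaxation algorithms. Sellke [20] proves that Langevin dynamics reaches ALG for *pure spherical* models. His bounds do not match for mixed models, where numerical work finds gradient descent below ALG [8]. For the Sherrington–Kirkpatrick (SK) model, the recent analyses of annealing [6, 11] stop at the critical temperature. The energy per site there is 1/2, whereas the optimum is 0.763…. To our knowledge, no annealed Gibbs sampler was known to approach this optimum in polynomial time.

We show that a form of MTA does so in a bounded number of sweeps, and that it reaches ALG for every finite zero-field mixture. The scheme adds no potential to the energy. It differs from [15] in two respects:

- The temperatures are unequal enough to move the minimizers during the run, which the corrected theorem of [15] is designed to prevent.
- The updates are exchanges, and for binary spins a temperature factor travels with its spin.

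Exchanges of spin lengths were introduced and studied numerically by Alfaro Miranda, Cugliandolo and Tarzia [1]. Separate temperatures for interactions of different orders were used in an inference problem by Sarao Mannelli et al. [19].

Our main step is an inequality that holds for every nearly stationary law of the exchange dynamics: cooling the factors gains energy at least at an explicit rate. No mixing estimate is needed. The use of nearly stationary laws follows Liu et al. [16], and the uniform control of the Hessian follows [21]. The test matrix in the proof plays the role of the covariance built by free probability by Jekel, Sandhu and Shi [14]. The schedule comes from the control problem of [7].

Section 2 describes the models. Section 3 gives the algorithm and the annealing theorem, which is proved in Appendix A. Section 4 contains the applications, using two propositions proved in Appendices B and C.

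## 2 Mean-Field Markov Random Fields

### 2.1 The Energy Function

The sites are $1,\dots,N$. A clique of order $p$ is a tuple $C=(i_1,\dots,i_p)$, with repetitions allowed and $2\le p\le\bar p$. Its potential is $V_C(x)=-J_C\,x_{i_1}\cdots x_{i_p}$. Minimizing $\sum_CV_C$ over $\{-1,1\}^N$ means maximizing the polynomial
$$H(x)=\sum_C J_C\,x_{i_1}\cdots x_{i_p}.$$

**Definition 2.1 (Mixed p-spin glass)** A *mixture* is a nonzero polynomial $\xi(q)=\sum_{p=2}^{\bar p}\xi_pq^p$ with $\xi_p\ge0$. In the corresponding spin glass, the $J_C$ are independent centered Gaussians of variance $\xi_pN^{1-p}$. The SK model is $\xi(q)=q^2/2$.

### 2.2 The Algorithmic Threshold

For a step function $\gamma:[0,1)\to[0,\infty)$, let $\Phi$ solve
$$\Phi_t+\tfrac12\xi''(t)\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|. \tag{1}$$
Put
$$\mathsf P(\gamma)=\Phi(0,0)-\tfrac12\int_0^1t\,\xi''(t)\gamma(t)\,dt,\qquad \mathrm{ALG}(\xi)=\inf_\gamma\mathsf P(\gamma).$$
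This is the threshold of [7, 12], since step functions are dense in the space used there and $\mathsf P$ is continuous.

The infimum over nondecreasing $\gamma$ is $\mathrm{OPT}(\xi)=\lim_N N^{-1}\max_{\{-1,1\}^N}H$, by [3]. If the minimizer among nondecreasing integrable functions is strictly increasing, then ALG = OPT [7]. Chen [4], building on Lopatto [17], has proved this property for the SK model. We use [4] only to identify $\mathrm{ALG}(q^2/2)$ with the Parisi constant $\mathsf P_*=0.763\ldots$

### 2.3 Regular Energies

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{tr}$ for the trace divided by $N$.

For diagonal matrices $B_1,\dots,B_k$, define $\varphi(B_1,\dots,B_k)$ as follows. Place $B_1,\bullet,\dots,B_k,\bullet$ around a circle and pair the dots by non-crossing chords. In each region cut out by the chords, take $\operatorname{tr}$ of the product of its matrices. Multiply over the regions and sum over the pairings. Thus $\varphi=0$ for odd $k$. These are the mixed moments of a semicircular element free from the diagonal matrices [2, Chapter 5].

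**Definition 2.2 (Regularity)** $H$ is *$(K,\zeta)$-regular* for $\xi$ if the following hold for all $x,y\in[-1,1]^N$, with $A=\nabla^2H(x)$.

- **(R1)** $|\nabla H(x)|\le K\sqrt N$, $\ \|A\|\le K$, and $\|A-\nabla^2H(y)\|\le K|x-y|/\sqrt N$.
- **(R2)** For $1\le k\le1/\zeta$ and all diagonal $B_1,\dots,B_k$ of norm at most 1,
$$\big|\operatorname{tr}(B_1A\cdots B_kA)-\xi''(|x|^2/N)^{k/2}\varphi(B_1,\dots,B_k)\big|\le\zeta .$$

**Proposition 2.1**

1. For each $\xi$ there is $K$ such that, for each $\zeta>0$ and large $N$, the spin glass is $(K,\zeta)$-regular with probability at least $1-e^{-cN}$, for some $c>0$.
2. For each $\zeta>0$, the following holds for large $d$. Let $G_N$ be adjacency matrices of $d$-regular graphs with $o(N)$ cycles of each fixed length, all of whose eigenvalues except the first lie in $[-3\sqrt d,3\sqrt d]$. Then, for large $N$, both forms $\pm x^{T}(G_N-\frac dN\mathbf 1\mathbf 1^T)x/(2\sqrt d)$ are $(3,\zeta)$-regular for $q^2/2$.

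## 3 Multi-Temperature Annealing

### 3.1 Relaxation Scheme

**Definition 3.1 (Cooling profile)** A *profile* is a smooth function $a:[0,1]^2\to[-1,1]$ such that

1. $a(t,1-u)=-a(t,u)$ and $a':=\partial_ua>0$;
2. $\kappa(t,u):=\partial_t\int_u^1a(t,v)\,dv\ge0$.

Thus $a(t,\cdot)$ is the quantile function of a symmetric law which spreads out as $t$ increases. Note that $\kappa(t,0)=\kappa(t,1)=0$.

Let $L$ be an even divisor of $N$. The configuration space $\Omega$ consists of the labelings $\omega\in\{1,\dots,L\}^N$ that use each label $N/L$ times. Put
$$a_\ell(t)=L\int_{(\ell-1)/L}^{\ell/L}a(t,u)\,du,\qquad x_i(t,\omega)=a_{\omega_i}(t).$$
The label $\ell$ stands for a *spin* $\operatorname{sign}a_\ell$, which does not depend on $t$, and a *temperature factor* $|a_\ell(t)|$. We denote the vector of spins by $\sigma(\omega)$.

Fix $\lambda\ge0$. The temperature of a clique is defined by
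$$\frac1{T(t,C)}=\beta(t)\prod_{i\in C}|a_{\omega_i}(t)|,\qquad \beta(t)=L^{1/4}e^{\lambda t}.$$
The Gibbs distribution on $\Omega$ then has the form used in [15]:
$$\pi_t(\omega)\propto\exp\Big(-\sum_C\frac{V_C(\sigma(\omega))}{T(t,C)}\Big)=\exp\big(\beta(t)H(x(t,\omega))\big).$$
The ratio $|\partial_ta|/|a|$ is bounded. So, for large $\lambda$, the temperature of a clique with given labels decreases with $t$.

Let $\theta(y)=1/(1+e^{-y})$.

**Algorithm 3.1 (MTA with exchanges, $\tau$ sweeps)**

1. Choose any $X(0)\in\Omega$.
2. For $k=1,\dots,\tau N$, put $t_k=k/(\tau N)$ and $\omega=X(k-1)$. Pick a uniform pair of sites, and let $\omega'$ be $\omega$ with their labels exchanged. Set $X(k)=\omega'$ with probability
$$\theta\big(\beta(t_k)[H(x(t_k,\omega'))-H(x(t_k,\omega))]\big),$$
and $X(k)=\omega$ otherwise.
3. Return $\hat\sigma=\sigma(X(\tau N))$.

### 3.2 Complexity

Each site stores one of $L$ labels, and a step reads only the cliques containing the two chosen sites. In the results below, $L$ and $\tau$ can be chosen independently of $N$. The expected work is then linear in the number of sites and cliques.

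### 3.3 Convergence Study

For a profile $a$, define
$$q(t)=\int_0^1a^2\,du,\qquad\psi=\sqrt{2\kappa a'},\qquad r(t)=\sqrt{\xi''(q(t))}\;\|\psi\|_1\|\psi\|_2,\qquad \mathcal E(a)=\int_0^1r(t)\,dt,$$
where the norms are taken in $u\in[0,1]$.

**Theorem 3.1 (Multi-Temperature Annealing)** Fix $\xi$, $K$, a profile $a$, $\lambda\ge0$ and $\varepsilon>0$. For every sufficiently large even $L$, there are $\zeta,c>0$ and $\tau_0,N_0$ with the following property. Let $N\ge N_0$ be a multiple of $L$, let $H$ be $(K,\zeta)$-regular for $\xi$, and let $\tau\ge\tau_0$. Then, for any starting configuration,
$$H\big(x(1,X(\tau N))\big)-H\big(x(0,X(0))\big)\ge N(\mathcal E(a)-\varepsilon)$$
with probability at least $1-e^{-c\tau}-e^{-N}$.

The next statement shows that the profile can be tuned to the threshold.

**Proposition 3.1** For every $\xi$ and $\varepsilon>0$ there is a profile with $q(0)\le\varepsilon$, $q(1)\ge1-\varepsilon$ and $\mathcal E(a)\ge\mathrm{ALG}(\xi)-\varepsilon$.

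## 4 Applications

Throughout this section, $N$ is a sufficiently large multiple of $L$.

### 4.1 Binary Spins

**Theorem 4.1** For every mixture $\xi$ and $\varepsilon>0$ there are $a,\lambda,L,\tau_0$ and $c>0$, depending only on $\xi$ and $\varepsilon$, such that the following holds with probability at least $1-e^{-cN}$ over the couplings. For every starting configuration and every $\tau\ge\tau_0$,
$$\mathbb P\big(H(\hat\sigma)\ge N(\mathrm{ALG}(\xi)-\varepsilon)\big)\ge1-e^{-c\tau}-e^{-N}.$$

**Proof.** By (R1), $H$ is $K\sqrt N$-Lipschitz on the cube, and $H(0)=0$. Jensen's inequality gives, for every $\omega$,
$$|x(0,\omega)|^2\le Nq(0),\qquad |x(1,\omega)-\sigma(\omega)|^2\le N\int_0^1(1-|a(1,u)|)^2du\le N(1-q(1)).$$
Take $K$ from Proposition 2.1. Choose $a$ by Proposition 3.1 with a sufficiently small error, and apply Theorem 3.1. **Q.E.D.**

By [4], for the SK model the output is therefore within $\varepsilon N$ of the global optimum after $O_\varepsilon(1)$ sweeps, with probability at least $1-\varepsilon$.

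### 4.2 A Special Case: Temperatures Depending on the Order

On the sphere $|y|^2=N$ the threshold is $\int_0^1\sqrt{\xi''}$ [21, 12]. Here the temperatures need not depend on the configuration.

**Theorem 4.2** For every mixture $\xi$ and $\varepsilon>0$ there are fixed real levels $g_1,\dots,g_L$ and constants $\beta,\alpha,\tau$ with the following property. Run the exchange sampler for $\tau$ sweeps on the field $y_i=g_{\omega_i}$, from any start, giving each clique of order $p$ the temperature
$$T(t,C)=\beta^{-1}\big(\alpha+(1-\alpha)t\big)^{-p/2}.$$
Then, with probability at least $1-\varepsilon$, the final field satisfies
$$H(\sqrt N\,y/|y|)\ge N\Big(\int_0^1\sqrt{\xi''(q)}\,dq-\varepsilon\Big).$$

**Proof.** Let $g$ be the quantile function of a standard Gaussian conditioned on $[-R,R]$, and let $g_\ell$ be its cell averages. The schedule is that of $a(t,u)=\sqrt{\alpha+(1-\alpha)t}\;g(u)$ with $\lambda=0$.

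Apply Theorem 3.1 to the profile $a/R$ and the energy $H(R\,\cdot)$, whose mixture is $\xi(R^2q)$. This rescaling preserves $\mathcal E$. A direct computation gives
$$\psi^2=(1-\alpha)\big(1-e^{(g^2-R^2)/2}\big),$$
so $\mathcal E(a)\to\int_0^1\sqrt{\xi''}$ as $R\to\infty$ and $\alpha\to0$.

The initial point has norm at most $\sqrt{\alpha N}$, and $|y|^2/N\to1$ as $L\to\infty$ and then $R\to\infty$. With high probability $H$ is $O(\sqrt N)$-Lipschitz on the ball of radius $\sqrt N$ [20, Proposition 1.11]. The initial energy and the final normalization therefore cost an arbitrarily small multiple of $N$. **Q.E.D.**

### 4.3 Graph Partitioning

**Theorem 4.3** For every $\varepsilon>0$ there are $a,\lambda,L,\tau,d_0$ such that the following holds for $d\ge d_0$ and graphs as in Proposition 2.1(2). From any start, with probability at least $1-\varepsilon$, Algorithm 3.1 applied to $H=-d^{-1/2}\sum_{\text{edges }ij}x_ix_j$ returns a bisection cutting at least
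$$N\Big(\frac d4+\big(\mathrm{ALG}(q^2/2)-\varepsilon\big)\frac{\sqrt d}2\Big)$$
edges. Applied to $-H$, it returns one cutting at most $N\big(\frac d4-(\mathrm{ALG}(q^2/2)-\varepsilon)\frac{\sqrt d}2\big)$ edges.

**Proof.** The coordinates of $x(t,\omega)$ and of $\sigma(\omega)$ sum to zero, so the rank-one term in Proposition 2.1(2) has no effect. The cut has $dN/4+\sqrt d\,H(\hat\sigma)/2$ edges. The proof of Theorem 4.1 now applies. **Q.E.D.**

Random regular graphs satisfy the hypotheses with high probability; the spectral bound is Friedman's theorem [9]. Their maximum cut and minimum bisection are $N(d/4\pm\mathsf P_*\sqrt d/2+o(\sqrt d))$ [5]. By [4], both coefficients of $\sqrt d$ are thus optimal up to $\varepsilon$.

## 5 Conclusion

With several temperatures, an annealed Gibbs sampler attains in linear time the energy targeted by the best specialized algorithms for zero-field mean-field spin glasses. Its schedule depends only on the mixture and the accuracy. The chain is never required to reach equilibrium: approximate detailed balance for single exchanges already forces the cooling to gain energy at the required rate.

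We have not made the dependence on $\varepsilon$ explicit. We do not treat external fields or image lattices, and we do not prove that annealing with one temperature falls short of ALG.

## Appendix A. Proof of the Annealing Theorem

### A.1 Notation

Cliques no longer appear, and $C$ now denotes constants depending only on $\xi,K,a,\lambda,\varepsilon$. The same holds for $O(\cdot)$, while $O_L(\cdot)$ may also depend on $L$. We take $L$ large. Until Lemma A.5, the time $t$ is fixed and omitted. Recall that $L^{1/4}\le\beta\le CL^{1/4}$.

Let $P^{ij}$ be the transition matrix of step 2 for the pair $\{i,j\}$. A law $\mu$ on $\Omega$ is *$\eta$-stationary* if the average over pairs of $\|\mu-\mu P^{ij}\|_1$ is at most $\eta$. In Lemmas A.1–A.4, $\mathbb E$ is the expectation under such a law. The symbol $o(1)$ means a quantity tending to 0 as $\eta,\zeta,1/N\to0$ **with $L$ fixed**, uniformly in $t,H,\mu,\omega$.

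**Local fields.** Put $h=\nabla H(x(\omega))$, $A=\nabla^2H(x(\omega))$ and $n=N/L$. Let $\nu_\ell$ be the empirical law of the $n$ numbers $h_k$ with $\omega_k=\ell$, and let $m_\ell$ be its mean. Its second moment is at most $K^2L$. Let $\rho_\ell$ be the Wasserstein-1 distance between $\nu_\ell$ and $\nu_{\ell+1}$.

With $\kappa_\ell=\kappa(\ell/L)$, we have $\partial_ta_\ell=L(\kappa_{\ell-1}-\kappa_\ell)$. Summation by parts gives
$$\Pi:=\frac1N\,\partial_tH(x(t,\omega))=\sum_{\ell=1}^{L-1}\kappa_\ell(m_{\ell+1}-m_\ell). \tag{2}$$

**Moves.** A *move of rank $\ell$* is a pair $e=(i,j)$ with $\omega_i=\ell$ and $\omega_j=\ell+1$. It changes $x$ by $\delta_\ell z$, where $z=\mathbf 1_i-\mathbf 1_j$ and
$$\delta_\ell=a_{\ell+1}-a_\ell=a'(\ell/L)/L+O(L^{-2}).$$
For a function $f$ of $\omega$, we write $f^e$ for its value after the move, and $\Delta f=f^e-f$. Let $\langle\cdot\rangle_\ell$ be the average over the $n^2$ moves of rank $\ell$, and put $\langle\cdot\rangle=L^{-1}\sum_{\ell<L}\langle\cdot\rangle_\ell$.

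For a vector $y$ and a matrix $M$ not depending on the move, with $\|\cdot\|_F$ the Frobenius norm,
$$\langle y_i^2+y_j^2\rangle\le\frac{2|y|^2}N,\qquad\langle|Mz|^2\rangle\le\frac{4\|M\|_F^2}N,\qquad\langle M_{ij}^2+M_{ji}^2\rangle\le\frac{L\|M\|^2}{N}. \tag{3}$$
By (R2) with $k=1$, we have $\sum_k|A_{kk}|\le\zeta N$. Together with (R1) and (3), this gives
$$|\Delta h-\delta_\ell Az|=O(N^{-1/2}),\qquad|\Delta h|\le C/L,\qquad\langle|\Delta h_i|+|\Delta h_j|\rangle=o(1). \tag{4}$$
Likewise $\Delta H=\delta_\ell(h_i-h_j)+\frac12\delta_\ell^2z^TAz+O(N^{-1/2})$. So the acceptance probability $p_e$ satisfies
$$\langle|p_e-\theta_e|\rangle=o(1),\qquad\text{where }\theta_e:=\theta\big(\beta\delta_\ell(h_i-h_j)\big). \tag{5}$$

**Weights.** Put $w=(\sqrt{2\kappa/a'}-\varepsilon_0)_+$, with $\varepsilon_0>0$ so small that for all $t$
$$\sqrt{\xi''(q)}\,\|wa'\|_1\|wa'\|_2\ge r-\varepsilon. \tag{6}$$
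Then $w$ is $C$-Lipschitz and $w^2a'\le2\kappa$. It vanishes outside $[2\alpha,1-2\alpha]$ for some $\alpha>0$ independent of $t$. The symbol $\sum'$ denotes a sum over $\alpha L\le\ell\le(1-\alpha)L$. Finally, put $w_\ell=w(\ell/L)$ and
$$W=\operatorname{diag}(w_{\omega_k}),\qquad S=\operatorname{diag}\big(w_{\omega_k}a'(\omega_k/L)\big).$$

### A.2 Proof of the Theorem

We prove five lemmas. The first expresses approximate detailed balance.

**Lemma A.1** Let $v:\Omega\to\mathbb R^N$ satisfy $|v|^2=O_L(N)$ and $\langle|\Delta v|^2\rangle=O_L(1)$ at every configuration. Then, for each $\ell$,
$$\mathbb E\langle\theta_e\,z\cdot(2v+\Delta v)\rangle_\ell=o(1).$$

**Proof of Lemma A.1.** For a pair of sites carrying the labels $\ell$ and $\ell+1$, put $f=z\cdot(v+v^e)$. For other pairs put $f=0$. Exchanging the pair changes the sign of $f$, and of its truncation $f_R$ to $[-R,R]$.

The matrix $P^{ij}$ resamples from $\pi$ on a set of at most two configurations. It is therefore reversible for $\mu P^{ij}$, and $p_ef_R$ has mean zero under this law. Summing over pairs gives $|\mathbb E\langle p_ef_R\rangle_\ell|\le RL^2\eta$.

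By (5), replacing $p_e$ by $\theta_e$ costs $R\cdot o(1)$. By (3), $\langle f^2\rangle_\ell=O_L(1)$, so removing the truncation costs $O_L(1/R)$. Let $R\to\infty$ slowly. **Q.E.D.**

The second lemma says that the local fields are ordered like the labels.

**Lemma A.2** Put $s_\ell=\langle|h_i-h_j|\rangle_\ell$. Then
$$\mathbb E\rho_\ell=\mathbb E(m_{\ell+1}-m_\ell)+o(1)\quad\text{for each }\ell, \tag{7}$$
$${\sum}'\,\mathbb E\rho_\ell\le C+o(1),\qquad\frac1L{\sum}'\,\mathbb Es_\ell\le C\beta^{-1/2}+o(1). \tag{8}$$

**Proof of Lemma A.2.** Fix $b>0$. Let $\phi$ rise linearly from 0 to 1 on $[y,y+b]$ and be constant on either side. Put $U_y=(\nu_\ell(\phi)-\nu_{\ell+1}(\phi))_+$. A move changes $U_y$ by $O_L(N^{-1/2})$, so Lemma A.1 applies to $v_k=U_y\phi(h_k)$. By (4), $\langle|z\cdot\Delta v|\rangle_\ell=o(1)$. Since $\phi$ is nondecreasing,
$$\theta_e\big(\phi(h_i)-\phi(h_j)\big)\ge\tfrac12\big(\phi(h_i)-\phi(h_j)\big).$$
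Hence $\mathbb EU_y^2=o(1)$, uniformly in $y$ for fixed $b$.

Let $F_\ell$ be the distribution function of $\nu_\ell$. Then $U_y$ is the positive part of the average of $F_{\ell+1}-F_\ell$ on $[y,y+b]$. Such averaging changes a distribution function by $b/2$ in $L^1$. Bounding the tails by second moments, we get
$$0\le\frac{\rho_\ell-(m_{\ell+1}-m_\ell)}2=\int(F_{\ell+1}-F_\ell)_+\le b+O_L(1/R)+\int_{-R}^RU_y\,dy.$$
As $b$ and $R$ are arbitrary, (7) follows.

Summation by parts gives
$$\sum_\ell\tfrac\ell L\big(1-\tfrac\ell L\big)(m_{\ell+1}-m_\ell)\le\frac1L\sum_\ell|m_\ell|\le K.$$
With (7), this proves the first bound in (8).

For the second, apply Lemma A.1 to $v=h$ and write $y=h_i-h_j$. Since $\theta(y)=\frac12+\frac12\tanh(y/2)$, we obtain
$$\mathbb E\langle y\tanh(\beta\delta_\ell y/2)\rangle_\ell=\mathbb E\rho_\ell+o(1).$$
Separating the cases $|y|\le\beta^{-1/2}$ and $|y|>\beta^{-1/2}$ gives
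$$|y|\le\beta^{-1/2}+CL\beta^{-1/2}\,y\tanh(\beta\delta_\ell y/2).$$
Average this and sum over $\ell$. **Q.E.D.**

Call a matrix function $M(\omega)$ *tame* if, for all configurations, all moves and all fixed vectors $y$,
$$\|M\|\le C,\qquad\|\Delta M\|\le C/L,\qquad\langle|\Delta M\,y|^2\rangle\le\frac{C|y|^2}{L^2N}.$$
The matrix $A$ is tame by (R1), and $W,S$ are tame by (3). Sums of tame matrices are tame. So are products, because $\Delta(MM')=M^e\Delta M'+(\Delta M)M'$.

If $M$ is tame and $f$ is bounded and Lipschitz, then $\operatorname{diag}(f(M_{kk}))$ is tame as well. Indeed,
$$\langle(\Delta M_{kk})^2\rangle\le\langle|\Delta M\,\mathbf 1_k|^2\rangle\le C/(L^2N).$$

**Lemma A.3** Suppose $r>2\varepsilon$. There is a tame symmetric matrix $Q(\omega)\succeq I/C$, with all $Q_{kk}\le1$, such that at every configuration
$$\operatorname{tr}(SQSA)\ge2r-3\varepsilon-C/L-o(1).$$

**Proof of Lemma A.3.** Put $\hat S=S/\sqrt{\operatorname{tr}S^2}$ and $\hat A=A/\sqrt{\xi''(|x|^2/N)}$. The denominators do not depend on $\omega$. They are at least $1/C$, by (6) and because $\min_tq(t)>0$. Define
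$$Z_0=I,\qquad Z_1=\hat A\hat S,\qquad Z_{k+1}=\hat A\hat SZ_k-(\operatorname{tr}\hat S)\,\hat SZ_{k-1}.$$

We compute traces in the usual Fock representation of $\varphi$. Let $\mathcal D$ be the space of diagonal matrices, with scalar product $\operatorname{tr}(BB')$. On $\bigoplus_{m\ge1}\mathcal D^{\otimes m}$, a diagonal matrix acts by multiplying the first factor. Define the symmetric operator
$$\mathsf s(B_1\otimes\cdots\otimes B_m)=I\otimes B_1\otimes\cdots\otimes B_m+(\operatorname{tr}B_1)\,B_2\otimes\cdots\otimes B_m,$$
where the last term is absent for $m=1$. Expanding each $\mathsf s$ shows that the scalar product of $I$ with $B_1\mathsf s\cdots B_k\mathsf sI$ is $\varphi(B_1,\dots,B_k)$. By (R2), traces of words of bounded length can thus be computed up to $o(1)$ by substituting $\mathsf s$ for $\hat A$.

After this substitution, induction shows that $Z_k$ sends $I$ to $I\otimes\hat S^{\otimes k}$. Therefore, uniformly over diagonal $B$ of norm at most 1,
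$$\operatorname{tr}(Z_l^TBZ_k)=1_{\{k=l\}}\operatorname{tr}B+o(1),\qquad\operatorname{tr}(Z_l^T\hat S\hat A\hat SZ_k)=1_{\{|k-l|=1\}}\operatorname{tr}\hat S+o(1).$$

Let $Z=k_0^{-1/2}\sum_{k<k_0}Z_k$, for a large constant $k_0$. Taking a matrix of signs for $B$ gives $N^{-1}\sum_k|(ZZ^T)_{kk}-1|=o(1)$. Put
$$D=\operatorname{diag}\big(\max(1,(ZZ^T)_{kk})^{-1/2}\big),\qquad Q=(1-k_0^{-1})DZZ^TD+k_0^{-1}I.$$
Then $Q$ is tame, $Q\succeq I/k_0$ and $Q_{kk}\le1$. Since $\operatorname{tr}|D-I|$ and $\operatorname{tr}(S^2A)$ are $o(1)$,
$$\operatorname{tr}(SQSA)=2(1-k_0^{-1})^2\sqrt{\xi''(|x|^2/N)}\,\sqrt{\operatorname{tr}S^2}\,\operatorname{tr}S+o(1).$$
Replace the Riemann sums by integrals, at a cost $C/L$. Then use (6) and choose $k_0$ large. **Q.E.D.**

We can now prove the main inequality.

**Lemma A.4** $\ \mathbb E\,\Pi\ge r-2\varepsilon-CL^{-1/8}-o(1)$.

**Proof of Lemma A.4.** By (2) and (7),
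$$\mathbb E\,\Pi=\sum_\ell\kappa_\ell\,\mathbb E\rho_\ell+o(1). \tag{9}$$
The sum is nonnegative, so we may assume $r>2\varepsilon$ and use Lemma A.3.

*Step 1: the drift.* For $1<\ell<L$, put
$$d_\ell(y)=\int\theta(\beta\delta_\ell(y-y'))\,\nu_{\ell+1}(dy')+\int\theta(\beta\delta_{\ell-1}(y-y'))\,\nu_{\ell-1}(dy')-1 .$$
Let $G_\ell=w_\ell d_\ell$, with $G_1=G_L=0$, and let $g_k=G_{\omega_k}(h_k)$. Collect the moves containing each site and use $\theta(-y)=1-\theta(y)$. For every vector $y$ this gives the exact identity
$$\langle\theta_e\,z\cdot Wy\rangle=g\cdot y/N. \tag{10}$$

Put $\Lambda=\operatorname{diag}(G'_{\omega_k}(h_k))$ and $b_\ell=G_{\ell+1}-G_\ell$. We claim that $|\Delta g|=O_L(1)$ and
$$\Delta g=\delta_\ell\Lambda Az+b_\ell(h_i)\mathbf 1_i-b_\ell(h_j)\mathbf 1_j+\mathrm{err},\qquad\langle|\mathrm{err}|\rangle\le C\beta^2/L^4+o(1). \tag{11}$$

To see this, regard $g$ as a function of the labels and of $h$ separately. First change $h$ to $h^e$. The Jacobian is $\Lambda+M$, where $M$ accounts for the change of the laws $\nu_\ell$ and has entries $O_L(1/N)$. Hence $\|MA\|_F=O_L(1)$, and $\langle|M\Delta h|\rangle=o(1)$ by (3) and (4). Coordinate $k$ of the Taylor remainder is at most
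$$C(\beta/L)^2\big((\Delta h_k)^2+|\Delta h|^2/n\big),$$
so its norm is at most $C\beta^2/L^4+o(1)$.

Next exchange the labels. Coordinates other than $i,j$ change by $O(1/n)$. Coordinates $i$ and $j$ change by $b_\ell(h_i)$ and $-b_\ell(h_j)$, up to $O_L(|\Delta h_i|+|\Delta h_j|+N^{-1/2})$. The claim now follows from (4).

*Step 2: the balance equation.* Apply Lemma A.1 to $v=WQg$ and sum over the ranks. We have $\Delta v=\Delta(WQ)g+(WQ)^e\Delta g$, so the hypotheses hold. By (10),
$$\mathbb E\Big[\frac2Ng^TQg+\langle\theta_e\,z\cdot\Delta(WQ)g\rangle+\langle\theta_e\,z\cdot(WQ)^e\Delta g\rangle\Big]=o(1).$$
As $Q\succeq I/C$ and $WQ$ is tame, the first two terms sum to at least
$$\frac{|g|^2}{CN}-\frac{C|g|}{L\sqrt N}\ge-O(L^{-2}).$$
Inserting (11) into the third term gives
$$\mathbb ET_1\le\mathbb E|T_2|+C/L^2+o(1), \tag{12}$$
where
$$T_1=\langle\theta_e\delta_\ell\,z\cdot(WQ)^e\Lambda Az\rangle,\qquad T_2=\big\langle\theta_e\,z\cdot(WQ)^e\big(b_\ell(h_i)\mathbf 1_i-b_\ell(h_j)\mathbf 1_j\big)\big\rangle.$$

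*Step 3: the term $T_1$.* We use $|\theta(y)-\frac12|\le|y|$, $|\theta'(y)-\frac14|\le|y|$ and $\sum_k|h_k|\le KN$. They give
$$\|\Lambda\|\le\frac{C\beta}L,\qquad\langle|\theta_e-\tfrac12|\rangle\le\frac{C\beta}L,\qquad\operatorname{tr}\Big|\Lambda-\frac\beta{2L}S\Big|\le\frac{C\beta^2}{L^2}.$$
Replacing $(WQ)^e$ by $WQ$ and $\theta_e$ by $\frac12$ therefore costs $O(\beta^2/L^3)$. By (3), the off-diagonal entries of $WQ\Lambda A$ contribute $o(1)$. Its diagonal entries vanish at the labels 1 and $L$, and contribute
$$\frac1{2N}\sum_k(\delta_{\omega_k}+\delta_{\omega_k-1})(WQ\Lambda A)_{kk}=\frac1L\operatorname{tr}(SQ\Lambda A)+O(\beta/L^3).$$
Thus
$$T_1=\frac\beta{2L^2}\big(\operatorname{tr}(SQSA)+O(\beta/L)\big)+o(1). \tag{13}$$

*Step 4: the term $T_2$.* The diagonal entries of $Q^e$ lie in $[0,1]$. The entries $ij$ and $ji$ of $(WQ)^e$ differ by at most $C/L$ from those of $WQ$, which are $o(1)$ on average. Hence
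$$|T_2|\le\big\langle\theta_e(w_\ell+C/L)\big(|b_\ell(h_i)|+|b_\ell(h_j)|\big)\big\rangle+o(1).$$
The function $b_\ell$ vanishes unless $\ell-1$ and $\ell+1$ both lie in the range of $\sum'$.

For such $\ell$, put $Y_\ell(y)=\sum_{m=\ell-1}^{\ell+2}\int|y-y'|\,\nu_m(dy')$ and write
$$b_\ell=w_\ell(d_{\ell+1}-d_\ell)+(w_{\ell+1}-w_\ell)d_{\ell+1}.$$
The second term is $O(\beta Y_\ell/L^2)$. So is the cost of replacing $\delta_{\ell\pm1}$ by $\delta_\ell$ in the first term. After that replacement, $d_{\ell+1}-d_\ell$ is the integral of a $(\beta\delta_\ell/4)$-Lipschitz function against $(\nu_{\ell+2}-\nu_{\ell+1})+(\nu_\ell-\nu_{\ell-1})$. Therefore
$$|b_\ell(y)|\le\frac{\beta\delta_\ell w_\ell}4(\rho_{\ell-1}+\rho_{\ell+1})+\frac{C\beta}{L^2}Y_\ell(y).$$

By the triangle inequality, $\langle Y_\ell(h_i)+Y_\ell(h_j)\rangle_\ell\le C(s_{\ell-1}+s_\ell+s_{\ell+1})$. Since $s_\ell\le2K\sqrt L$, we also have $\langle\theta_e\rangle_\ell\le\frac12+C\beta/\sqrt L$ for every $\ell$. Sum over $\ell$, shift the index using that $w^2a'$ is Lipschitz, and apply (8):
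$$\mathbb E|T_2|\le\frac\beta{2L^2}\Big(\sum_\ell w_\ell^2a'(\ell/L)\,\mathbb E\rho_\ell+\frac{C\beta}{\sqrt L}+\frac C{\sqrt\beta}\Big)+o(1). \tag{14}$$

Finally, insert (13) and (14) into (12) and divide by $\beta/(2L^2)$. Since $w^2a'\le2\kappa$,
$$\mathbb E\operatorname{tr}(SQSA)\le2\sum_\ell\kappa_\ell\,\mathbb E\rho_\ell+CL^{-1/8}+o(1).$$
Lemma A.3 and (9) complete the proof. **Q.E.D.**

We now let the time vary. Write $\beta_k$, $\pi_k$ and $P_k^{ij}$ for the objects at time $t_k$. Put $H_k(\omega)=H(x(t_k,\omega))$, and let $P_k$ be the average of the $P_k^{ij}$.

**Lemma A.5** For each $L$ and $\eta>0$ there is an integer $B$, independent of $N$ and $\tau$, with the following property. Consider a block of at least $BN$ consecutive steps, and condition on the past before it. For all but a fraction $\eta$ of the steps $k$ in the block, the law $\mu_{k-1}$ of $X(k-1)$ is $\eta$-stationary at time $t_k$.

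**Proof of Lemma A.5.** Let $\eta_k$ be the average of $\|\mu_{k-1}-\mu_{k-1}P_k^{ij}\|_1$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mu\|\pi_k)=\mathrm{KL}(\mu P_k^{ij}\|\pi_k)+\mathrm{KL}(\mu\|\mu P_k^{ij}).$$
By convexity and Pinsker's inequality,
$$\mathrm{KL}(\mu_k\|\pi_k)\le\mathrm{KL}(\mu_{k-1}\|\pi_k)-\eta_k^2/2.$$
The relative entropy at the start of the block is $O_L(N)$. Changing $\pi_k$ to $\pi_{k+1}$ increases it by at most
$$2\|\beta_{k+1}H_{k+1}-\beta_kH_k\|_\infty=O_L(1/\tau),$$
and there are at most $\tau N$ steps. So $\sum\eta_k^2=O_L(N)$ over the block, and $B=O_L(\eta^{-3})$ suffices. **Q.E.D.**

**Proof of Theorem 3.1.** We prove the statement with $8\varepsilon$ in place of $\varepsilon$. The total gain is $\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_k(H_k-H_{k-1})(X(k-1)),\qquad\Sigma_2=\sum_k\big[H_k(X(k))-H_k(X(k-1))\big].$$

By (R1), $|\Pi|$ and $|\partial_t\Pi|$ are at most $C$. Hence $\Sigma_1/N$ is the average over $k$ of $\Pi(t_k,X(k-1))$, up to $O(1/(\tau N))$. Choose $L$ large, and then $\eta,\zeta,1/N_0$ small, so that Lemma A.4 gives $\mathbb E\,\Pi\ge r-4\varepsilon$.

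For $\tau\ge B$, divide the steps into blocks of lengths between $BN$ and $2BN$. Consider the sum of $\Pi(t_k,X(k-1))-r(t_k)$ over one block. It is bounded by $CBN$. If $\eta$ is small enough, Lemma A.5 shows that its conditional expectation is at least $-5\varepsilon$ times the length of the block.

By Azuma's inequality, the sum over all blocks is at least $-6\varepsilon\tau N$, except with probability $\exp(-\varepsilon^2\tau/(CB))$. Since $r$ is continuous, outside this event $\Sigma_1\ge N(\mathcal E(a)-7\varepsilon)$ for large $N$.

For $\Sigma_2$ we use a path reversal, as for Jarzynski's identity [13]. Put
$$R_m=\sum_{k\le m}\beta_k\big[H_k(X(k))-H_k(X(k-1))\big].$$
Reversibility of $P_k$ for $\pi_k$ gives
$$\mathbb Ee^{-R_m}=\sum_\omega(P_m\cdots P_1)(\omega,X(0))\le L^N.$$
Since $\beta_k$ is nondecreasing, summation by parts writes $\beta_1\Sigma_2$ as a convex combination of the $R_m$. So $\mathbb Ee^{-\beta_1\Sigma_2}\le L^N$, and for large $L$
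$$\mathbb P(\Sigma_2\le-\varepsilon N)\le L^Ne^{-\varepsilon NL^{1/4}}\le e^{-N}.$$
**Q.E.D.**

## Appendix B. Proof of Proposition 3.1

We first construct a nearly optimal martingale for the control problem of [7]. The argument adapts the optimality conditions used there, without assuming that the infimum defining ALG is attained. In this appendix, constants depend only on $\xi$.

**Lemma B.1** For each integer $b\ge1$ there is a Brownian martingale $M_t=\int_0^t\chi_s\,dB_s$ with $|M|\le1$ and $\chi\ge0$ bounded, such that $(M,\chi)$ and $(-M,\chi)$ have the same law and
$$\int_0^1\sqrt{\xi''(t)}\,\mathbb E\chi_t\,dt\ge\mathrm{ALG}-\frac{\log2}b.$$
Moreover $f(t):=\mathbb EM_t^2-t$ tends to 0 uniformly as $b\to\infty$.

**Proof of Lemma B.1.** Divide $[0,1]$ into $b^3$ equal intervals $I_j$, and let $\gamma=\gamma_j\in[0,b]$ on $I_j$. Solve (1) with the terminal condition $b^{-1}\log(2\cosh bx)$, and call the resulting functional $\mathsf P_b$. Comparison with the terminal conditions $|x|$ and $x$ gives $\mathsf P_b\ge\mathsf P\ge0$. In particular $\mathsf P_b\ge\mathrm{ALG}\ge0$.

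On each $I_j$ the equation is solved by the Cole–Hopf formula. Under the associated tilted Gaussian law, the new $\Phi_x$ is the mean of the old $\Phi_x$. The new $\Phi_{xx}$ is the mean of the old $\Phi_{xx}$ plus $\gamma_j$ times the variance of the old $\Phi_x$. Hence $\Phi$ is smooth and even in $x$, and
$$0\le\Phi_{xx}\le b(1-\Phi_x^2).$$

Let $Y_0=0$ and $dY=\xi''\gamma\Phi_x\,dt+\sqrt{\xi''}\,dB$. By Itô's formula, $M_t=\Phi_x(t,Y_t)$ is a martingale with $\chi_t=\sqrt{\xi''}\,\Phi_{xx}(t,Y_t)$, and
$$\Phi(0,0)=\mathbb E\Phi(1,Y_1)-\tfrac12\int\xi''\gamma\,\mathbb EM^2,\qquad\mathbb EY_1M_1=\int\xi''\gamma\,\mathbb EM^2+\int\sqrt{\xi''}\,\mathbb E\chi.$$
By convexity, $\Phi(1,x)\le x\Phi_x(1,x)+b^{-1}\log2$. With $f_j=\int_{I_j}\xi''f$, we obtain
$$\mathrm{ALG}\le\mathsf P_b(\gamma)\le\frac{\log2}b+\int\sqrt{\xi''}\,\mathbb E\chi+\frac12\sum_j\gamma_jf_j. \tag{15}$$

Differentiating (1) in $\gamma_j$ and applying Itô's formula gives $\partial\mathsf P_b/\partial\gamma_j=f_j/2$. Choose $\gamma$ to minimize $\mathsf P_b$ over the cube $[0,b]^{b^3}$. Then $\gamma_j>0$ implies $f_j\le0$, and $f_j<0$ implies $\gamma_j=b$. The last sum in (15) is therefore $-b\sum_j(f_j)_-$. This proves the first assertion. Since $\int\mathbb E\chi^2\le1$, it also gives $\int\xi''f\ge-C/b$.

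Next we bound $f$ from above. It is $Cb^2$-Lipschitz. On an interval with $\gamma_j>0$ it is somewhere nonpositive, so $f\le C/b$ there. On a maximal run of intervals with $\gamma=0$, the process $\Phi_{xx}(t,Y_t)$ is a martingale. Then $f'=\xi''\,\mathbb E\Phi_{xx}^2-1$ is nondecreasing, and $f$ is convex on the run. Since $f(0)=0$ and $f(1)\le0$, we get $f\le C/b$ everywhere.

It follows that $\int\xi''|f|\le C/b$. As $t+f(t)$ is nondecreasing with values in $[0,1]$, and $\xi''>0$ on $(0,1]$, the convergence is uniform. **Q.E.D.**

**Proof of the proposition.** Extend $M$ by constants and $\chi$ by zero outside $[0,1]$. Fix a small $\alpha>0$ and a smooth even probability density $\phi$ supported in $[-\alpha,\alpha]$. Put $c=1-2\alpha$, and for $|x|\le1$ define
$$p(t,x)=\frac\alpha2+(1-\alpha)\int\phi(t-s)\,\mathbb E\phi(x-cM_s)\,ds,$$
$$j(t,x)=(1-\alpha)c^2\int\phi(t-s)\,\mathbb E\big[\chi_s^2\,\phi(x-cM_s)\big]\,ds.$$
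Then $p(t,\cdot)$ is a smooth, positive, even probability density on $[-1,1]$, and $j\ge0$ vanishes near $\pm1$. By Itô's formula, $p_t=\frac12j_{xx}$.

Let $a(t,\cdot)$ be the quantile function of $p(t,\cdot)$. Implicit differentiation gives $a'=1/p$ and $\partial_ta=-\frac12\partial_u[j(t,a)]$. Thus $\kappa=j/2$, so $a$ is a profile, and $\psi^2=j/p$. By the Cauchy–Schwarz inequality and an integration by parts,
$$\|\psi\|_1=\int\sqrt{jp}\,dx\ge(1-\alpha)c\int\phi(t-s)\,\mathbb E\chi_s\,ds,$$
$$\|\psi\|_2^2=\int j\,dx=(1-\alpha)c^2\int\phi'(t-s)\,\mathbb EM_s^2\,ds.$$

Take $b$ large in terms of $\alpha$. By Lemma B.1, $q(t)=t+O(\alpha)$ on $[0,1]$, and $\|\psi\|_2=1+O(\alpha)$ on $[\alpha,1-\alpha]$. The function $\sqrt{\xi''}$ is uniformly continuous, and $\int_I\mathbb E\chi\le|I|^{1/2}$ for every interval $I$. Hence $\mathcal E(a)$ is at least $\int\sqrt{\xi''}\,\mathbb E\chi$ minus a quantity tending to 0 with $\alpha$. Lemma B.1 concludes the proof. **Q.E.D.**

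## Appendix C. Proof of Proposition 2.1

**Spin glasses.** With probability $1-e^{-cN}$, the derivatives of order $k\le3$ have injective norm $O(N^{1-k/2})$ on the ball of radius $2\sqrt N$. This is [20, Proposition 1.11], applied to each order $p$. It gives (R1), and we may take $K\ge3\sqrt{\xi''(1)}$.

Fix $x$ and $B_1,\dots,B_k$, and let $E$ be the projection onto $x^\perp$. Differentiating the covariance $N\xi(x\cdot y/N)$ shows that $EAE$ has the law of $\sqrt{\xi''(|x|^2/N)}\,EGE$. Here $G$ is a GOE matrix with off-diagonal variance $1/N$.

Let $\tilde A$ be $EAE$ with its eigenvalues truncated to $[-K,K]$, and put $F=\operatorname{tr}(B_1\tilde A\cdots B_k\tilde A)$. Truncation is a contraction in Frobenius norm, so $F$ is an $O(1/N)$-Lipschitz function of standard Gaussian variables. Therefore
$$\mathbb P(|F-\mathbb EF|>\zeta/4)\le2e^{-c'N^2}.$$

The matrix $G$ is asymptotically free from bounded deterministic diagonal matrices [2, Theorem 5.4.5], and $\|G\|\to2$. Inserting $E$ changes the normalized trace of a bounded word by $O(1/N)$. So $\mathbb EF$ differs from the value in (R2) by a quantity tending to 0. Passing to subsequences shows that this is uniform in $x$ and the $B_m$.

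On the event (R1), $F=\operatorname{tr}(B_1A\cdots B_kA)+O(1/N)$. Take a union bound over $k\le1/\zeta$ and over a grid of small fixed mesh for the entries of $x$ and the $B_m$. The grid has $e^{O(N)}$ points. Property (R1) extends the estimate from the grid to all points.

**Graphs.** Property (R1) is the eigenvalue assumption. For fixed $d$, the rank-one term changes the traces in (R2) by $O(1/N)$. It remains to evaluate $d^{-k/2}\operatorname{tr}(B_1G_N\cdots B_kG_N)$, which is a sum over closed walks of length $k$. All but $o(N)$ of these walks lie in a neighborhood that is a tree. This settles odd $k$.

For even $k$, pair each step away from the starting point with the step that undoes it. The result is a non-crossing pairing, whose regions form a rooted tree with $k/2$ edges. The walks with this pairing correspond to the homomorphisms of that tree into the graph that map no vertex to the image of its grandparent. These are all but a fraction $O(k/d)$ of the $Nd^{k/2}$ homomorphisms.

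Now average the weight over all homomorphisms, removing one leaf at a time. A leaf with weight vector $y\in[-1,1]^N$ contributes $G_Ny/d$. This differs from the constant vector $(\sum_iy_i/N)\mathbf 1$ by at most $3\sqrt{N/d}$ in norm. The image of each vertex of the tree is uniform, so each removal costs at most $3/\sqrt d$. What remains is the product of the traces over the regions.

Summing over the pairings gives $\varphi(B_1,\dots,B_k)$, with an error $O_k(d^{-1/2})+o(1)$ as $N\to\infty$. **Q.E.D.**
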